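\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\allowdisplaybreaks

\title{Optimal Anchors for Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

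\begin{document}
\maketitle

\begin{abstract}
Anchored Langevin dynamics samples a target $\pi$ by running the Langevin diffusion of another potential, the anchor, on a random clock. We determine how well this can be done for an arbitrary target density. Fix a tractable reference law $\gamma$. The cost of an anchor is its round-trip time, which controls both relaxation and burn-in from $\gamma$, multiplied by the rate at which it spends reference time and relative entropy. For the Gaussian reference, we prove that the square root of the optimal cost lies between $\Lambda-2$ and $\Lambda+3\log\Lambda+32$. Here $\Lambda$ is the $L^2(\pi)$ norm of the logarithm of an explicit Gaussian smoothing of $d\pi/d\gamma$. The upper bound is attained by an explicit anchor. Nothing is assumed about the smoothness, tails or isoperimetry of $\pi$, and no constant depends on the dimension. In particular, a perturbation of size $D$, which classically costs $e^D$, costs $D^2$. Up to a factor $3$ in the leading term of the cost, the same holds for heavy-tailed references with a spectral gap. We also give a discrete algorithm that needs $\tilde O(D^2)$ evaluations of an anchor known only up to a constant factor.
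\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning require samples from a density $\pi=e^{-U}$ on $\R^d$. A standard tool is the overdamped Langevin diffusion $dX_t=-\nabla U(X_t)dt+\sqrt2\,dW_t$. It needs the gradient of $U$, and it is slow when $\pi$ has heavy tails or several modes. To handle non-differentiable and heavy-tailed targets, \citet{GNZZ} proposed the \emph{anchored Langevin SDE}
\begin{equation}\label{eq:sde}
dX_t=-e^{(U-U_0)(X_t)}\nabla U_0(X_t)\,dt+\sqrt2\,e^{(U-U_0)(X_t)/2}\,dW_t .
\end{equation}
It is a time change of the Langevin diffusion of the anchor $U_0$, it is reversible for $\pi$, and it uses $U$ only through its values.

The anchor is a free parameter, and performance depends entirely on it. \citet{GNZZ} study two kinds of anchors. One is a uniform approximation of $U$, which inherits every bottleneck of $\pi$. The other is tailored to a drift condition, and gives exponential convergence for Student targets with more than two degrees of freedom. This leaves open which targets can be anchored at all, which anchor is best, and how much it gains.

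These questions require a notion of cost, since subtracting a constant from $U_0$ speeds up \eqref{eq:sde} for free. We fix a reference diffusion that is easy to run, with invariant law $\gamma=e^{-V}$. We charge an anchor for the reference time that it uses and for the relative entropy needed to steer the reference process along its paths. We measure its speed by a round-trip time, which dominates both the relaxation time and the burn-in from $\gamma$. The product of the two is the cost $\kappa$ (Definition~\ref{def:cost}). We prove three results.

First, we construct an anchor from the solution of one linear Poisson equation (Theorem~\ref{thm:poisson}). If $U\ge V-D$, its cost is at most $3(D+10)^2$, whatever $U$ looks like otherwise. The Holley--Stroock argument needs a two-sided bound on $U-V$ and loses a factor that is exponential in it.

Second, and this is the main result, we determine the optimal cost $\kappa_*$ of every target (Theorem~\ref{thm:main}). Let $P_t$ be the reference semigroup, let $g=d\pi/d\gamma$, and put
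\begin{equation}\label{eq:Lambda}
\Lambda:=\Big\|\log\Big(e+\int_0^\infty e^{-t}P_tg\,dt\Big)\Big\|_{L^2(\pi)} .
\end{equation}
For the Gaussian reference,
\[
\Lambda-2\ \le\ \sqrt{\kappa_*}\ \le\ \Lambda+3\log\Lambda+32 .
\]
For product targets this gives $\kappa_*\sim\KL(\pi\|\gamma)^2$. We also show that an anchor with a spectral gap exists exactly when $\Lambda<\infty$. For a bounded density and the Cauchy reference, this condition reads $\E_\pi\log^2(1+\|X\|)<\infty$.

Third, we show that the quadratic law is also a law for the number of steps of an algorithm. Given a Gaussian scale mixture of $\pi$ up to a constant factor, a time-homogeneous Metropolis chain samples $\pi$ in $\tilde O(D^2)$ steps (Theorem~\ref{thm:discrete}). The accuracy and the finest scale of $U$ enter through logarithms only, and the dimension does not enter separately. The exponent $2$ is optimal among such chains (Proposition~\ref{prop:lower}).

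Our anchors are explicit integrals of $\pi$. Like the score in a diffusion model, they are supplied to the algorithm. They cannot always be computed cheaply from $U$ alone (Remark~\ref{rem:oracle}).

\section{Related Work}

Time-changed samplers were studied by \citet{RS} and \citet{BV}. The anchored framework has been extended to reflected, non-reversible and underdamped dynamics \citep{TWWZZ,AWWZ,FNZ}. These works analyze a given anchor or clock.

The closest work optimizes over dynamics. \citet{CLSV} minimize the asymptotic variance of prescribed observables over biasing potentials, explicitly in dimension one and numerically beyond it. \citet{LPRSS} maximize the spectral gap over diffusion coefficients on the torus. \citet{CTZ} find an optimal matrix-valued diffusion through moment maps. The last two papers normalize the size of the diffusion coefficient and do not charge for the drift. We know of no earlier result that evaluates the optimum over anchors for every target in every dimension.

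Reweighting samples of $\gamma$ needs about $e^{\KL(\pi\|\gamma)}$ of them \citep{CD}, and the perturbation bound of \citet{HS} is exponential as well. Flat-histogram methods aim at a quadratic round-trip time by making the energy perform a random walk \citep{BN,THT}. They can fail because of barriers that the energy does not see. Our anchor realizes their aim with a coordinate for which this cannot happen, much as the committor does in transition path theory \citep{EV}. The same Poisson equation appears in the transport construction of \citet{DM}. Our upper and lower bounds both use the ground-state method for Hardy inequalities \citep{Fitz,DFP}.

Theorem~\ref{thm:discrete} follows the strategy by which \citet{SJ} turn crude counting estimates into accurate samples; see \citet{Roh} for a recent version. It also uses the proposals of \citet{CRSW}, the mixture comparison of \citet{MR}, and weak Poincar\'e inequalities \citep{RW}. Related mixing bounds for structured mixtures appear in \citet{QR} and \citet{Qin}. Diffusion models sample general distributions from their smoothed scores \citep{CCLLSZ,CCDR}, with an output error governed by the score error. In Theorem~\ref{thm:discrete}, where $U$ is available, an error in the anchor costs time and creates no bias.

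\subsection*{Notations}
We write $\mu f=\int f\,d\mu$, $r_\pm=\max\{\pm r,0\}$, $\log_+=(\log)_+$ and $\osc f=\sup f-\inf f$. The norm $\|\cdot\|_p$ is that of $L^p(\gamma)$. The potential $U:\R^d\to(-\infty,\infty]$ is measurable and normalized by $\int e^{-U}dx=1$. We set $\Var_\pi f=\infty$ when $f\notin L^2(\pi)$.

\section{Optimal Anchored Langevin SDE}

\subsection{The cost of an anchor}

Let $\gamma=e^{-V}dx$ be a probability measure and let $s>0$ be a reference speed. Put
\[
V_0:=V-\log s,\qquad L:=s(\Delta-\nabla V_0\cdot\nabla),\qquad
\Gamma(f,h):=s\langle\nabla f,\nabla h\rangle,\qquad \cE(f,h):=\int\Gamma(f,h)\,d\gamma .
\]
We abbreviate $\Gamma(f)=\Gamma(f,f)$ and $\cE(f)=\cE(f,f)$. Let $H$ be the space of $f\in H^1_{\rm loc}$ with $\|f\|_H^2:=\|f\|_2^2+\cE(f)<\infty$. Let $P_t$ be the semigroup of $(\cE,H)$, and let $G:=\int_0^\infty e^{-t}P_t\,dt$.

\begin{assumption}\label{ass:ref}
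The functions $V$ and $s$ are smooth, $s(x)/(1+\|x\|^2)$ is bounded, and $\Var_\gamma f\le\cE(f)$ for all $f\in H$.
\end{assumption}

This assumption concerns only the reference, and it is in force throughout.

\begin{example}
The \emph{Gaussian reference} is $\gamma=\mathcal N(0,I_d)$ with $s=1$. Then $(P_tg)\gamma$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$ for independent $X\sim\pi$ and $\xi\sim\gamma$. The \emph{Cauchy reference} is $\gamma\propto(1+\|x\|^2)^{-(d+1)/2}$ with $s=4(1+\|x\|^2)$. The required inequality $\Var_\gamma f\le4\int(1+\|x\|^2)\|\nabla f\|^2d\gamma$ holds in every dimension \citep{BJM,Hug}.
\end{example}

An \emph{anchor} is a function $w>0$ with $\sqrt w\in H$. It stands for the potential $U_0=V_0-\log w$. The Dirichlet form of \eqref{eq:sde} on $L^2(\pi)$ is then
\[
\cE_w(f):=\int e^{U-U_0}\|\nabla f\|^2d\pi=\int\Gamma(f)\,w\,d\gamma .
\]

\begin{definition}\label{def:cost}
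The \emph{relaxation time} $\trel(w)$ and the \emph{round-trip time} $T(w)$ are the least constants such that, for all bounded $f\in H$,
\[
\Var_\pi f\le\trel(w)\,\cE_w(f),\qquad \int(f-\gamma f)^2d\pi\le T(w)\,\cE_w(f).
\]
The \emph{work rate} is
\[
J(w):=\int\big(2+\Gamma(\log w)\big)w\,d\gamma=2\|\sqrt w\|_2^2+4\cE(\sqrt w).
\]
The \emph{cost} of $w$ is $\kappa(w):=T(w)J(w)$, and the optimal cost is $\kappa_*:=\inf_w\kappa(w)$.
\end{definition}

The cost does not change when a constant is added to $U_0$. In stationarity, $\int w\,d\gamma$ is the reference time used per unit time. By Girsanov's theorem, $\frac14\int\Gamma(\log w)w\,d\gamma$ is the entropy rate of \eqref{eq:sde} relative to the same equation with $\nabla V_0$ in place of $\nabla U_0$. The factor $2$ in $J$ is a convenient normalization.

Since $\int(f-\gamma f)^2d\pi=\Var_\pi f+(\pi f-\gamma f)^2$, the time $T$ is within a factor $2$ of $\trel$ plus the effective resistance $\sup_f(\pi f-\gamma f)^2/\cE_w(f)$ between $\gamma$ and $\pi$. This explains its name. It controls convergence from the cold start $\gamma$, even when $\chi^2(\gamma\|\pi)=\infty$.

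\begin{lemma}\label{lem:chi}
Let $U$ be locally bounded and let $w\in C^1$ be an anchor with $T=T(w)<\infty$. Then the diffusion \eqref{eq:sde} does not explode, and its law $\mu_t$ satisfies $\chi^2(\mu_t\|\pi)\le e^{-2t/T}\chi^2(\mu_0\|\pi)$. If $\mu_0=\gamma$, then
\[
\chi^2(\mu_t\|\pi)\le e^{-2t/T}\qquad\text{for all }t\ge T/2 .
\]
\end{lemma}

\subsection{The Poisson anchor}

Recall that $g=d\pi/d\gamma=e^{V-U}$. Define
\[
E:=\int Gg\,d\pi,\qquad M:=2E,\qquad B:=\log(1+M).
\]

\begin{theorem}\label{thm:poisson}
Suppose that $E<\infty$. Let $v:=\int_0^\infty(P_tg-1)\,dt+c$, with $c$ chosen so that $0$ is a $\gamma$-median of $v$. Then
\begin{equation}\label{eq:anchor}
w:=2+v+v_-^2+v_+^2/M
\end{equation}
is an anchor, and
\[
T(w)\le B+5,\qquad \int\Gamma(\log w)\,w\,d\gamma\le B+13,\qquad \int w\,d\gamma\le B+10 .
\]
Hence $\kappa(w)\le(B+5)J(w)\le3(B+8)^2$. For the Gaussian reference, $\int w\,d\gamma\le\log B+12$ and $(B+5)J(w)\le(B+\log B+21)^2$. If $U$ is locally bounded, then $w\in C^1$.
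\end{theorem}

The function $v$ solves $-Lv=g-1$. On the range $1\ll v\ll M$ we have $w\approx v$, so $w\nabla\log v\approx\nabla v$ is a flow between $\gamma$ and $\pi$. Away from the sources of this flow, $\log v$ therefore has no drift under the anchored dynamics. It has to cross an interval of length about $B$.

\begin{remark}[From exponential to quadratic]
We have $E\le1+\chi^2(\pi\|\gamma)$. So if $U\ge V-D$, or merely $1+\chi^2(\pi\|\gamma)\le e^D$, then $B\le D+\log3$ and $\kappa(w)\le3(D+10)^2$. The two obvious anchors behave very differently. For $U_0=V_0$, testing with $f=G(g\wedge n)$ gives $T\ge E-2$, so the cost is at least $e^B-5$. If $|U_0-U|\le c$, then $\trel$ is at least $e^{-c}$ times the Poincar\'e constant of $\pi$, which no function of $D$ bounds.
\end{remark}

\subsection{The optimal cost}

We can now state the main theorem. Recall from \eqref{eq:Lambda} that $\Lambda=\|\log(e+Gg)\|_{L^2(\pi)}\in[1,\infty]$.

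\begin{theorem}\label{thm:main}
For every probability density $\pi$ on $\R^d$,
\[
\Lambda-2\ \le\ \sqrt{\kappa_*}\ \le\ \sqrt3\,(\Lambda+2\log\Lambda+15).
\]
For the Gaussian reference,
\[
\Lambda-2\ \le\ \sqrt{\kappa_*}\ \le\ \Lambda+3\log\Lambda+32 .
\]
When $\Lambda<\infty$, the upper bounds hold for the explicit anchor \eqref{eq:layers}, which is a sum of anchors of the form \eqref{eq:anchor}. It is $C^1$ if $U$ is locally bounded. Moreover, every anchor satisfies
\begin{equation}\label{eq:rel-lower}
\trel(w)\,J(w)\ge\Var_\pi\log(e+Gg).
\end{equation}
\end{theorem}

The first consequence identifies the targets to which anchoring applies.

\begin{corollary}\label{cor:which}
An anchor with $\trel(w)<\infty$ exists if and only if $\Lambda<\infty$. One always has
\[
\Lambda\le\|(V-U)_+\|_{L^2(\pi)}+3 .
\]
If $\pi$ is bounded and the reference is Cauchy, such an anchor exists if and only if
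\[
\int\log^2(1+\|x\|)\,\pi(dx)<\infty .
\]
\end{corollary}

Thus jumps, barriers between modes and polynomial tails of any order are not obstructions. The second consequence shows that relative entropy gives the exact leading term for product targets.

\begin{corollary}\label{cor:product}
Take the Gaussian reference. Let $\pi=p^{\otimes d}$, where $p$ has density $g_1$ with respect to $\gamma_1=\mathcal N(0,1)$ and $\log g_1\in L^2(p)$. Then $\kappa_*/d^2\to\KL(p\|\gamma_1)^2$ as $d\to\infty$.
\end{corollary}

\begin{remark}
The cost $\kappa$ charges for round trips. For a unimodal target far from $\gamma$, such as a shifted Gaussian, relaxation alone can be cheaper. If $\pi\ge\gamma/2$, however, then $(\pi f-\gamma f)^2\le2\Var_\pi f$, and so $\trel\le T\le3\trel$. For such targets Theorem~\ref{thm:main} also determines $\inf_w\trel(w)J(w)$ within a factor $3$. In particular, the order $D^2$ cannot be improved for relaxation either.
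\end{remark}

\section{Anchored Metropolis Dynamics}

In this section the reference is Gaussian. For $h\in(0,\infty]$, let $\gamma_h$ be the law of the pair
\[
\big(x,\ e^{-h}x+\sqrt{1-e^{-2h}}\,\xi\big),\qquad x,\xi\sim\gamma\text{ independent}.
\]
It is symmetric. Fix $\varepsilon\in(0,1/2]$ and $K\ge1$, and set $\zeta:=\varepsilon^2/(162K^4)$. Choose $D\ge1$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq:Ddelta}
\pi(g>e^D)\le\zeta,\qquad \int g(x)\,1\{g(y)<g(x)/e\}\,\gamma_\delta(dx,dy)\le\zeta .
\end{equation}
Such numbers exist for every target, because $\int|g(x)-g(y)|\,d\gamma_\delta\to0$ as $\delta\to0$. If $U-V$ is $L_U$-Lipschitz with $L_U\ge1$, Lemma~\ref{lem:step} allows $1/\delta=O(L_U^2\log(1/\zeta))$.

Let $m\ge2$ be the least integer with
\[
m\ge16D\log(4n/\zeta),\qquad\text{where } r:=\lceil\log_2(m/\delta)\rceil,\quad n:=mr+1 .
\]
Divide each interval $[2^j\delta,2^{j+1}\delta]$, $0\le j<r$, into $m$ equal parts. This gives points $\delta=t_1<\dots<t_n=2^r\delta$. Put $t_0=0$, $t_{n+1}=\infty$ and $h_i=t_{i+1}-t_i$. The set $\cH=\{h_0,\dots,h_n\}$ has at most $r+2$ elements. Define
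\[
w_\circ:=\frac13\Big(1+g+\frac1n\sum_{i=1}^nP_{t_i}g\Big),\qquad A:=6e\,n(n+1)(r+2).
\]
With $\mathsf L:=\log(2DK/(\varepsilon\delta))$, we have $m=O(D\mathsf L)$, $r=O(\mathsf L)$ and $A=O(D^2\mathsf L^5)$.

The algorithm is given a function $\hat w\ge w_\circ$. Its last step is the discrete form of the random clock.

\medskip
\noindent\textbf{Algorithm 1} (Anchored Metropolis dynamics).
\begin{enumerate}
\item Draw $x\sim\gamma$.
\item Repeat $N$ times. With probability $1/2$, do nothing. Otherwise draw $h$ uniformly from $\cH$ and $\xi\sim\gamma$, set $y=e^{-h}x+\sqrt{1-e^{-2h}}\,\xi$, and replace $x$ by $y$ with probability $1\wedge(\hat w(y)/\hat w(x))$.
\item Output $x$ with probability $g(x)/(3\hat w(x))$. Otherwise return to step 1.
\end{enumerate}

\begin{theorem}\label{thm:discrete}
Let $\pi$ be any probability density and let $\hat w\ge w_\circ$. Suppose that either
\begin{enumerate}
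\item[(i)] $\hat w\le Kw_\circ$ and $N\ge2KA\log(18K^2/\varepsilon^2)$, or
\item[(ii)] $\int\hat w\,d\gamma\le K$ and $N\ge6K^2A/\varepsilon^2$.
\end{enumerate}
Then the output of Algorithm 1 is within $\varepsilon$ of $\pi$ in total variation, and step 3 is executed at most $6K$ times on average. With the least such $N$, the expected number of evaluations of $\hat w$ is $O(K^2D^2\mathsf L^6)$ in case (i) and $O(K^3D^2\mathsf L^5/\varepsilon^2)$ in case (ii).
\end{theorem}

In case (ii) the anchor may contain spurious modes of any height, provided that its total mass is bounded. The next result shows that neither the anchor nor the proposal can be changed so as to beat the exponent $2$, as long as the start remains warm.

\begin{proposition}\label{prop:lower}
Let $w\gamma$ be a probability measure with $w\ge\theta\max\{1,g\}$, where $\theta\in(0,1]$. Let $(x_k)$ be the Metropolis chain for $w\gamma$ with any $\gamma$-reversible proposal, started from $\gamma$. If $\PP(g(x_N)\ge e^{D'})\ge\theta/8$, then
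\[
N\ge\frac{\theta^2}{18}\big(D'-\log(16/\theta^2)\big)_+^2 .
\]
\end{proposition}

Take $D'$ to be a median of $\log g$ under $\pi$. The hypothesis then holds whenever a run is accepted with probability at least $\theta/2$ and its output is within $1/4$ of $\pi$. So Theorem~\ref{thm:discrete}(i) with bounded $K$ is optimal in this class, up to logarithms, whenever $D=O(D')$.

\begin{remark}[Heavy tails]
If $\pi$ has density $g$ with respect to the Cauchy reference, then $g(z/|z_0|)$ is a density with respect to the standard Gaussian law of $(z_0,z)\in\R^{d+1}$. Its image under $(z_0,z)\mapsto z/|z_0|$ is $\pi$. Theorem~\ref{thm:discrete} therefore applies with $D$ measured against the Cauchy law.
\end{remark}

\begin{remark}\label{rem:oracle}
Some information beyond the values of $U$ is necessary. Let $\pi$ be $\gamma$ conditioned on an unknown sign pattern of $k$ coordinates. Then $D=k\log2$, and an evaluation of $U$ tests only one pattern. Any sampler that sees only $U$ needs order $e^D$ evaluations.
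\end{remark}

\section{Conclusion}

The optimal cost of anchoring is governed by the single number $\Lambda$, and for the Gaussian reference it equals $\Lambda^2$ to leading order. A good anchor smooths the density of the target at all scales at once, rather than its potential at one scale. It has to be known only crudely. It remains to find classes of targets for which such crude anchors can be computed or learned in polynomial time.

\appendix

\section{Technical Background}

We use the following standard facts; see \citet{FOT}, \citet{GT} and \citet{BGL}.

\begin{itemize}
\item \textbf{Dirichlet forms.} The space $H$ is stable under Lipschitz functions, its bounded elements form an algebra, and the chain and product rules hold. The operators $P_t$ and $G$ are symmetric Markov operators and act on $L^1(\gamma)$. For $f\in L^2(\gamma)$ and $\phi\in H$,
\begin{equation}\label{eq:resolvent}
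\cE(Gf,\phi)+\int\phi\,Gf\,d\gamma=\int f\phi\,d\gamma .
\end{equation}
If $y\in H$ vanishes on a set of measure at least $1/2$, then $(\gamma y)^2\le\|y\|_2^2/2$. Hence Assumption~\ref{ass:ref} gives
\begin{equation}\label{eq:half}
\|y\|_2^2\le2\cE(y).
\end{equation}
\item \textbf{Elliptic regularity.} Let $y\in L^1_{\rm loc}$. If $Ly$ or $Ly-y$ is locally bounded in the sense of distributions, then $y\in C^1$. If $Ly=1$ on a ball $2\mathcal B$, then
\[
\|y\|_{C^1(\mathcal B)}\le C(1+\|y\|_1),\qquad \sup_{\mathcal B}y_-\le C(1+\|y_-\|_2),
\]
with $C$ independent of $y$.
\item \textbf{Gaussian inequalities.} If $F$ is $\sigma$-Lipschitz and $\xi\sim\mathcal N(0,I_d)$, then $\E e^{\lambda(F(\xi)-\E F(\xi))}\le e^{\lambda^2\sigma^2/2}$. For the Gaussian reference, entropy decay and Pinsker's inequality give $\|P_tf-1\|_1\le e^{-t}\sqrt{2\KL(f\gamma\|\gamma)}$ for every probability density $f$.
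\end{itemize}

\section{Technical Proofs}

\subsection*{Proof of Lemma~\ref{lem:chi}}
The time-changed diffusion \eqref{eq:sde} is associated with the closure $(\cE_w,\mathcal F)$ of $(\cE_w,C_c^\infty)$ in $L^2(\pi)$ \citep[Section 6.2]{FOT}. Let $S_t$ be its semigroup. The cutoffs $\chi_n=\chi(\cdot/n)$ satisfy $\Gamma(\chi_n)\le C1_{\{\|x\|\ge n\}}$, and $w\in L^1(\gamma)$, so $\cE_w(\chi_n)\to0$. Thus $1\in\mathcal F$ with zero energy, and there is no explosion.

Each bounded $f\in\mathcal F$ is a limit, almost everywhere and in $\mathcal F$, of uniformly bounded Lipschitz functions with compact support. Hence
\[
\Var_\pi f+(\pi f-\gamma f)^2\le T\cE_w(f).
\]
The spectral gap is therefore at least $1/T$, which gives the first bound. Now let $\mu_0=\gamma$, and let $\phi$ be bounded with $\pi\phi=0$ and $\pi\phi^2=1$. By the spectral theorem, for $t\ge T/2$,
\[
(\mu_t\phi)^2=(\gamma S_t\phi)^2\le T\cE_w(S_t\phi)\le T\sup_{\lambda\ge1/T}\lambda e^{-2\lambda t}=e^{-2t/T}.
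\]
The supremum of the left side over $\phi$ is $\chi^2(\mu_t\|\pi)$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:poisson}}
\emph{Step 1: the Poisson equation.} Put $g^n=g\wedge n$. By \eqref{eq:resolvent}, $\|Gg^n\|_H^2=\int g^nGg^n\,d\gamma\le E$. Using \eqref{eq:resolvent} again and monotone convergence, we get $\int g|\phi|\,d\gamma\le\sqrt E\,\|\phi\|_H$ for all $\phi\in H$. The choice $\phi=1$ gives $E\ge1$, so $M\ge2$ and $B>1$. Applying the bound to $\phi-\gamma\phi$ gives
\[
\Big|\int(g-1)\phi\,d\gamma\Big|\le\sqrt{M\cE(\phi)} .
\]
By the Riesz theorem there is $v\in H$, which we normalize to have median $0$, such that
\begin{equation}\label{eq:poisson}
\cE(v,\phi)=\int(g-1)\phi\,d\gamma\quad(\phi\in H),\qquad \cE(v)\le M .
\end{equation}

We check that this is the function in the statement. Since $e^{-2\lambda}\le1/(1+\lambda)$ for $\lambda\ge0$, we have $\|P_1g^n\|_2^2\le E$, and so $\|P_1g\|_2^2\le E$. By the spectral gap, $\int_0^\infty(P_tg-1)dt$ converges in $L^1(\gamma)$. For bounded $\phi$, testing \eqref{eq:poisson} with $\int_0^\tau P_t\phi\,dt$ gives
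\[
\int v(\phi-P_\tau\phi)\,d\gamma=\int_0^\tau\!\!\int(P_tg-1)\phi\,d\gamma\,dt .
\]
Letting $\tau\to\infty$, we obtain $v-\gamma v=\int_0^\infty(P_tg-1)dt$.

\emph{Step 2: the round-trip time.} Define
\[
\omega(z):=1+z+z_-^2+z_+^2/M\ge\tfrac34,\qquad \eta(z):=1+\int_{-\infty}^z\frac{dz'}{\omega(z')} .
\]
Then $w=1+\omega(v)$. The function $\sqrt{1+\omega}$ is Lipschitz, so $w$ is an anchor. The integrals of $1/\omega$ over $(-\infty,0]$, $[0,M]$ and $[M,\infty)$ are at most $5/2$, $B$ and $1$. Hence $1\le\eta\le B+5$.

Let $f\in H$ be bounded with $\gamma f=0$. Then $f^2/\eta(v)\in H$, and completing the square gives
\[
\Gamma\Big(v,\frac{f^2}{\eta(v)}\Big)=\frac{2f\,\Gamma(v,f)}{\eta(v)}-\frac{f^2\,\Gamma(v)}{\omega(v)\eta(v)^2}\le\omega(v)\,\Gamma(f).
\]
By \eqref{eq:poisson} and Assumption~\ref{ass:ref},
\[
\frac1{B+5}\int f^2d\pi\le\int\frac{gf^2}{\eta(v)}\,d\gamma\le\int\omega(v)\Gamma(f)\,d\gamma+\int f^2d\gamma\le\cE_w(f).
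\]
Thus $T(w)\le B+5$.

\emph{Step 3: the entropy rate.} Both $v_+$ and $v_-$ vanish on sets of measure at least $1/2$. Testing \eqref{eq:poisson} with $v_-$ and using \eqref{eq:half} gives $\cE(v_-)=\int(1-g)v_-\,d\gamma\le\sqrt{2\cE(v_-)}$. Therefore
\begin{equation}\label{eq:parts}
\cE(v_-)\le2,\qquad\|v_-\|_2^2\le4,\qquad\cE(v_+)\le M,\qquad\|v_+\|_2^2\le2M .
\end{equation}
Testing with $v_+$ gives $\pi v_+=\cE(v_+)+\gamma v_+\le M+\sqrt{2M}\le2M$. Testing with $\log(1+v_+)$ and using Jensen's inequality gives
\[
S:=\int\frac{\Gamma(v_+)}{1+v_+}\,d\gamma\le\int\log(1+v_+)\,d\pi\le\log(1+2M)\le B+1 .
\]
For $z<0$ we have $\omega'(z)^2/\omega(z)=4-3/\omega(z)\le4$. For $z>0$, the Cauchy--Schwarz inequality gives $\omega'(z)^2/\omega(z)\le1/(1+z)+4/M$. Consequently,
\[
\int\Gamma(\log w)\,w\,d\gamma\le\int\frac{\omega'(v)^2}{\omega(v)}\Gamma(v)\,d\gamma\le S+\frac{4\cE(v_+)}M+4\cE(v_-)\le B+13 .
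\]

\emph{Step 4: the mass.} By \eqref{eq:parts}, $\gamma w\le8+\gamma v_+$. The function $y=\sqrt{1+v_+}-1$ has $\cE(y)=S/4$, so \eqref{eq:half} gives $\|y\|_2^2\le S/2$. Since $v_+=y^2+2y\le2y^2+1$,
\begin{equation}\label{eq:L1}
\gamma v_+\le B+2 .
\end{equation}
Hence $\gamma w\le B+10$ and $J(w)\le3B+33$. It follows that $(B+5)J(w)\le3(B+8)^2$.

For the Gaussian reference, Jensen's inequality gives $\KL((P_1g)\gamma\|\gamma)\le\log\|P_1g\|_2^2\le B$. So $\|P_tg-1\|_1\le\sqrt{2B}\,e^{1-t}$ for $t\ge1$. We use this bound for $t\ge1+\frac12\log B$, and the trivial bound $2$ for smaller $t$. A median minimizes the $L^1$ distance to constants, so
\[
\gamma v_+\le\|v-\gamma v\|_1\le\int_0^\infty\|P_tg-1\|_1\,dt\le2+\log B+\sqrt2 .
\]
Thus $\gamma w\le\log B+12$ and $J(w)\le B+2\log B+37$. The arithmetic--geometric mean inequality gives $(B+5)J(w)\le(B+\log B+21)^2$.

Finally, if $U$ is locally bounded, then so is $Lv=1-g$. Hence $v\in C^1$, and $w\in C^1$ because $\omega\in C^1$. \hfill$\Box$

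\subsection*{Proof of Theorem~\ref{thm:main}}
Write $\ell:=\log(e+Gg)$. It is finite almost everywhere because $\int Gg\,d\gamma=1$.

\emph{Step 1: the lower bounds.} Let $z_n=e+G(g\wedge n)$ and $\ell_n=\log z_n$. These are bounded elements of $H$, and $\ell_n\uparrow\ell$. By \eqref{eq:resolvent}, $\cE(z_n,\phi)+\int z_n\phi\,d\gamma\ge0$ for all nonnegative $\phi\in H$. Take $\phi=\psi^2/z_n$ with $\psi\in H$ bounded. This gives
\[
\int\psi^2\Gamma(\ell_n)\,d\gamma\le2\int\psi\,\Gamma(\psi,\ell_n)\,d\gamma+\|\psi\|_2^2
\le\frac12\int\psi^2\Gamma(\ell_n)\,d\gamma+2\cE(\psi)+\|\psi\|_2^2 .
\]
Let $w$ be any anchor. Taking $\psi=\sqrt w\wedge k$ and letting $k\to\infty$, we obtain
\[
\cE_w(\ell_n)\le4\cE(\sqrt w)+2\|\sqrt w\|_2^2=J(w).
\]
Hence $\|\ell_n-\gamma\ell_n\|_{L^2(\pi)}^2\le\kappa(w)$. By Jensen's inequality, $0\le\gamma\ell_n\le\log(e+1)<2$. Monotone convergence now yields $\Lambda-2\le\sqrt{\kappa(w)}$.

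In the same way, $\frac12\iint(\ell_n(x)-\ell_n(y))^2\pi(dx)\pi(dy)\le\trel(w)J(w)$. Fatou's lemma gives \eqref{eq:rel-lower}.

\emph{Step 2: the anchor.} Assume that $\Lambda<\infty$. Let $I=\lfloor\ell\rfloor\ge1$, viewed as a random variable under $\pi$, and let $p_k=\pi(I=k)$. For $p_k>0$, apply Theorem~\ref{thm:poisson} to the density $g_k=g1_{\{I=k\}}/p_k$, and denote the resulting objects by $E_k,M_k,B_k,v_k,w_k$. The theorem applies because $Gg_k\le Gg/p_k\le e^{k+1}/p_k$ on $\{I=k\}$. Indeed, this gives $E_k\le e^{k+1}/p_k$ and
\begin{equation}\label{eq:Bk}
B_k\le k+1+\log3+\log(1/p_k).
\end{equation}
Define
\begin{equation}\label{eq:layers}
w:=\sum_kp_k(B_k+5)\,w_k .
\end{equation}
For bounded $f\in H$,
\[
\int(f-\gamma f)^2d\pi=\sum_kp_k\int(f-\gamma f)^2g_k\,d\gamma\le\sum_kp_k(B_k+5)\,\cE_{w_k}(f)=\cE_w(f).
\]
So $T(w)\le1$. The pointwise inequality $\Gamma((\sum_k\psi_k^2)^{1/2})\le\sum_k\Gamma(\psi_k)$ shows that $J$ is subadditive on finite sums. By weak compactness in $H$, whenever the following series converges we have $\sqrt w\in H$ and
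\begin{equation}\label{eq:sumcost}
\kappa(w)\le J(w)\le\sum_kp_k(B_k+5)J(w_k).
\end{equation}

\emph{Step 3: summation.} In this step, norms are in $L^2(\pi)$. We have $\|I\|\le\Lambda$ and $\E_\pi[1/(2I^2p_I)]\le\frac12\sum_kk^{-2}\le1$. By Lemma~\ref{lem:log},
\[
\|\log(1/p_I)\|\le2\|\log I\|+\log2+\sqrt2\le2\log\Lambda+2+\log2+\sqrt2 .
\]
With \eqref{eq:Bk}, this gives
\[
\|B_I\|\le\Lambda+2\log\Lambda+7\le8\Lambda .
\]
By \eqref{eq:sumcost} and Theorem~\ref{thm:poisson}, $\sqrt{\kappa(w)}\le\sqrt3\,\|B_I+8\|$. This is the general upper bound. For the Gaussian reference we get instead
\[
\sqrt{\kappa(w)}\le\|B_I\|+\|\log B_I\|+21 .
\]
Lemma~\ref{lem:log} gives $\|\log B_I\|\le\log(8\Lambda)+1\le\log\Lambda+4$, so $\sqrt{\kappa(w)}\le\Lambda+3\log\Lambda+32$.

\emph{Step 4: regularity.} Let $U$ be locally bounded. Each $g_k$ is locally bounded, so each $w_k$ is $C^1$. Also $Gg$ is continuous, because $(1-L)Gg=g$. Fix a ball $\mathcal B$. For large $k$ we then have $g_k=0$, and so $Lv_k=1$, on $2\mathcal B$. By \eqref{eq:parts} and \eqref{eq:L1}, $\|v_k\|_1\le B_k+4$ and $\|(v_k)_-\|_2\le2$. Elliptic regularity gives $\|v_k\|_{C^1(\mathcal B)}\le CB_k$ and $\sup_{\mathcal B}(v_k)_-\le C$. As $M_k\ge B_k$, it follows that $\|w_k\|_{C^1(\mathcal B)}\le C'B_k$. Since $\sum_kp_kB_k^2<\infty$, the series \eqref{eq:layers} converges in $C^1(\mathcal B)$. \hfill$\Box$

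\subsection*{Proof of Corollary~\ref{cor:which}}
The first claim follows from $\trel\le T$, the upper bound of Theorem~\ref{thm:main}, and \eqref{eq:rel-lower}. For the second, note that $\pi$-almost everywhere
\[
\log(e+Gg)\le\log(e+1)+\log_+g+\log_+(Gg/g).
\]
Since $\E_\pi[Gg/g]\le1$, Lemma~\ref{lem:log} gives the bound on $\Lambda$.

Now take the Cauchy reference and a bounded $\pi$. Then $(V-U)_+\le C+(d+1)\log(1+\|x\|)$, so the moment condition is sufficient. Conversely, $f_n=n\wedge\frac12\log(1+\|x\|^2)$ has $\Gamma(f_n)\le4$. Hence $\Var_\pi f_n\le2\trel(w)J(w)$ for every anchor, and Fatou's lemma shows that the condition is necessary. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{cor:product}}
Let $a=\KL(p\|\gamma_1)$. By Theorem~\ref{thm:main}, it suffices to prove that $\Lambda/d\to a$. Corollary~\ref{cor:which} gives $\Lambda\le(d^2a^2+d\Var_p\log g_1)^{1/2}+3$.

For $\tau>0$ we have $Gg\ge e^{-\tau}\int_0^\tau P_tg\,dt$. Jensen's inequality and the product structure give
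\[
\Lambda\ge\log\tau-\tau+\frac d\tau\int_0^\tau\E_p\log P_tg_1\,dt .
\]
It remains to show that $\liminf_{t\to0}\E_p\log P_tg_1\ge a$. Since $P_tg_1\to g_1$ in $p$-probability, Fatou's lemma reduces this to uniform integrability of the negative parts. Put $\phi=g_11_{\{P_tg_1<c\}}$. Then
\[
(\gamma_1\phi)^2\le\int(P_{t/2}\phi)^2d\gamma_1=\int\phi\,P_t\phi\,d\gamma_1\le c\,\gamma_1\phi .
\]
So $p(P_tg_1<c)\le c$ for all $c,t>0$, which gives the uniform integrability. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:discrete}}
For bounded measurable $f$, define
\[
\cD_\circ(f):=\frac1{2|\cH|}\sum_{h\in\cH}\int\big(w_\circ(x)\wedge w_\circ(y)\big)(f(x)-f(y))^2\,d\gamma_h .
\]

\emph{Step 1: a weak Poincar\'e inequality.} We claim that, for both $\mu=\pi$ and $\mu=w_\circ\gamma$,
\begin{equation}\label{eq:wpi}
\int(f-\gamma f)^2d\mu\le A\,\cD_\circ(f)+3\zeta(\osc f)^2 .
\end{equation}
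Run the Ornstein--Uhlenbeck process from $Y_0\sim\pi$. Let $Y_i$ be its position at time $t_i$ for $i\le n$, and let $Y_{n+1}\sim\gamma$ be independent. Put
\[
F_0:=g,\qquad F_i:=P_{t_i}\big(1+g1_{\{g\le e^D\}}\big)\quad(1\le i\le n).
\]
Then $\sum_{i=0}^nF_i\le3nw_\circ$. The law of $(Y_i,Y_{i+1})$, restricted to the event $\{g(Y_0)\le e^D\}$, is at most $F_i(x)\gamma_{h_i}(dx,dy)$. Define the event
\[
\Omega:=\{g(Y_0)\le e^D\}\cap\bigcap_{i=0}^n\{F_i(Y_{i+1})\ge F_i(Y_i)/e\}.
\]

Let $i\ge1$. Lemma~\ref{lem:grad} gives $\|\nabla\log F_i\|^2\le2D/t_i$, and by construction $h_i\wedge1\le t_i/m$. So Lemma~\ref{lem:step} applies with $\sigma^2=D/m\le1/2$, and $\gamma F_i\le2$. Together with \eqref{eq:Ddelta} and the choice of $m$, this gives
\[
\PP(\Omega^c)\le2\zeta+4ne^{-m/(16D)}\le3\zeta .
\]
On $\Omega$ we have $F_i(Y_i)\le e\,(F_i(Y_i)\wedge F_i(Y_{i+1}))$. A sum of minima is at most the minimum of the sums. Grouping the indices $i$ by the value of $h_i$, we obtain
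\begin{align*}
\sum_{i=0}^n\E\big[(f(Y_{i+1})-f(Y_i))^2;\Omega\big]
&\le e\sum_{i=0}^n\int\big(F_i(x)\wedge F_i(y)\big)(f(x)-f(y))^2\,d\gamma_{h_i}\\
&\le6en|\cH|\,\cD_\circ(f).
\end{align*}
By telescoping and the Cauchy--Schwarz inequality, for every $0\le j\le n$,
\[
\E(f(Y_j)-f(Y_{n+1}))^2\le A\,\cD_\circ(f)+3\zeta(\osc f)^2 .
\]
The left side equals $\int(f-\gamma f)^2P_{t_j}g\,d\gamma+\Var_\gamma f$. The case $j=0$ gives \eqref{eq:wpi} for $\pi$. Since $w_\circ$ is a convex combination of $1$ and the functions $P_{t_j}g$, it also holds for $w_\circ\gamma$.

\emph{Step 2: the output law.} Let $Z=\int\hat w\,d\gamma\in[1,K]$ and $\rho=\hat w\gamma/Z$. The kernel $Q$ of one iteration in step 2 of the algorithm is $\rho$-reversible, with spectrum in $[0,1]$. Its Dirichlet form $\cD(f)=\langle f,(1-Q)f\rangle_\rho$ satisfies $\cD_\circ\le2Z\cD$.

After $k$ iterations the chain has density $f_k=Q^kf_0$ with respect to $\rho$, where $f_0=Z/\hat w$. Thus $0\le f_k\le3K$ and $\|f_0\|_{L^2(\rho)}^2\le3K$. A run is accepted with probability $(\pi f_N)/(3Z)$, and the output has law $f_N\pi/(\pi f_N)$. It suffices to find $c\ge1$ such that
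\begin{equation}\label{eq:goal}
\int(f_N-c)^2d\pi\le\varepsilon^2 .
\end{equation}
Indeed, \eqref{eq:goal} gives $\int|f_N/c-1|\,d\pi\le\varepsilon$. Hence the total variation error is at most $\varepsilon$. Also $\pi f_N\ge1/2$, so the acceptance probability is at least $1/(6K)$.

\emph{Step 3: case (i).} Here $\rho\le(K/Z)w_\circ\gamma$, so \eqref{eq:wpi} gives
\[
\Var_\rho f_k\le2KA\,\cD(f_k)+27K^3\zeta .
\]
The spectrum of $Q$ is nonnegative, so $\Var_\rho f_{k+1}\le\Var_\rho f_k-\cD(f_k)$. Iterating,
\[
\Var_\rho f_N\le3Ke^{-N/(2KA)}+27K^3\zeta .
\]
Since $\pi\le3K\rho$, the choices of $N$ and $\zeta$ give \eqref{eq:goal} with $c=1$.

\emph{Step 4: case (ii).} For $\lambda\in[0,1]$ we have $(1-\lambda)\lambda^{2N}\le1/(2N)$. Hence $\cD(f_N)\le3K/(2N)$ and $\cD_\circ(f_N)\le3K^2/N$. Take $c=\gamma f_N=\langle f_0,Q^Nf_0\rangle_\rho$. Then $c\ge1$, because $Q$ is positive semidefinite and $\rho f_0=1$. By \eqref{eq:wpi},
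\[
\int(f_N-c)^2d\pi\le\frac{3K^2A}N+27K^2\zeta\le\varepsilon^2 .
\]
In both cases, each run evaluates $\hat w$ at most $N+1$ times, which gives the stated counts. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:lower}}
Let $f=(\log w)\wedge D'$, which is bounded, and let $\E_w$ denote expectation for the stationary chain. For $a\ge b>0$ we have $b\log^2(a/b)\le4e^{-2}a$. If $P$ is the proposal, then
\[
\E_w(f(x_1)-f(x_0))^2\le4e^{-2}\iint(w(x)+w(y))\,\gamma(dx)P(x,dy)=8e^{-2}.
\]
Since $1-\lambda^N\le N(1-\lambda)$ on $[-1,1]$, reversibility gives $\E_w(f(x_N)-f(x_0))^2\le8e^{-2}N$. As $\gamma\le w\gamma/\theta$, the chain started from $\gamma$ satisfies
\[
\E(f(x_N)-f(x_0))^2\le8e^{-2}N/\theta .
\]
By hypothesis, $f(x_N)\ge D'+\log\theta$ with probability at least $\theta/8$. By Markov's inequality, $f(x_0)>\log(16/\theta)$ with probability at most $\theta/16$. So the left side is at least $(\theta/16)(D'-\log(16/\theta^2))_+^2$. The claim follows because $128e^{-2}<18$. \hfill$\Box$

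\section{Supporting Lemmas}

\begin{lemma}\label{lem:log}
If $Y\ge0$ and $\E Y\le1$, then $\|\log_+Y\|_{L^2}\le\sqrt2$. If $Y\ge1$ and $\|Y\|_{L^2}\le a$, then $\|\log Y\|_{L^2}\le\log a+1$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:log}}
The first claim follows from $\PP(\log Y>t)\le e^{-t}$. The second follows from $0\le\log Y\le\log a+Y/a$. \hfill$\Box$

\medskip
The remaining two lemmas concern the Gaussian reference.

\begin{lemma}\label{lem:grad}
If $1\le\phi\le e^b$, then $\|\nabla\log P_t\phi\|^2\le b/t$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:grad}}
Gaussian integration by parts gives $\nabla\log P_t\phi(x)=(e^{2t}-1)^{-1/2}a$. Here $a$ is the mean of the probability measure proportional to $\phi(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)\gamma(d\xi)$. This measure is at most $e^b\gamma$. By Jensen's inequality,
\[
e^{\|a\|^2}\le e^b\int e^{\langle a,\xi\rangle}\gamma(d\xi)=e^{b+\|a\|^2/2}.
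\]
Hence $\|a\|^2\le2b$, and the claim follows from $e^{2t}-1\ge2t$. \hfill$\Box$

\begin{lemma}\label{lem:step}
Let $\log F$ be $L_F$-Lipschitz, let $h\in(0,\infty]$, and let $\sigma>0$ satisfy $\sigma^2\ge L_F^2(h\wedge1)/2$. Then
\[
\int F(x)\,1\{F(y)<F(x)/e\}\,d\gamma_h\le e^{\sigma^2-1/(16\sigma^2)}\,\gamma F .
\]
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:step}}
The measure $\gamma_h$ is the law of $(\alpha\xi'+\beta\xi,\ \alpha\xi'-\beta\xi)$, where $\xi,\xi'\sim\gamma$ are independent, $\alpha^2+\beta^2=1$ and $\beta^2=(1-e^{-h})/2\le(h\wedge1)/2$. Condition on $\xi'$, and put $\Phi(\xi)=\log F(\alpha\xi'+\beta\xi)$. This function is $\sigma$-Lipschitz. The difference $\Phi(\xi)-\Phi(-\xi)$ is centered and $2\sigma$-Lipschitz, so it exceeds $1$ with probability at most $e^{-1/(8\sigma^2)}$. Moreover,
\[
\big(\E e^{2\Phi}\big)^{1/2}\le e^{\sigma^2+\E\Phi}\le e^{\sigma^2}\,\E e^\Phi .
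\]
Apply the Cauchy--Schwarz inequality and integrate over $\xi'$. \hfill$\Box$

\end{document}
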